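# A Short Proof of Second Order Sufficient Conditions for Weak and Strong Local Solutions of Parabolic Control Problems without Tikhonov Term

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the second order sufficient conditions of Casas and Tröltzsch for a semilinear heat equation in any dimension, with box-constrained distributed control, a quadratic tracking functional, and no Tikhonov term. The reaction term is of class $C^2$, with derivative bounded below and the usual local uniformity properties. Suppose that, at a stationary control, the second derivative is coercive with respect to the linearized state on one of their two extended critical cones, or only on the smaller cone of Casas and Mateos. Then the objective grows quadratically in the $L^2$-distance of the states, as long as the states are uniformly close. One argument covers all three cones. It uses an exact formula for the increment of the objective and the classical $L^\infty$-estimate for linear parabolic equations. It needs neither differentiability of the control-to-state mapping nor continuity of the second derivative of the objective.

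**Keywords** Optimal control, semilinear parabolic equation, second order sufficient conditions, extended critical cone, strong local minimum

**Mathematics Subject Classification** 49K20, 35K58

## 1 Introduction

This note concerns the problem of minimizing

$$J(u)=\frac12\int_Q (y_u-y_Q)^2\,dxdt+\frac\gamma2\int_\Omega (y_u(T)-y_T)^2\,dx, \tag{1.1}$$

where the state $y=y_u$ solves

$$\partial_t y-\Delta y+R(x,t,y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0\ \text{ in }\Omega, \tag{1.2}$$

and the control ranges over

$$\mathcal U_{\rm ad}=\{u\in L^\infty(Q): a\le u\le b \text{ a.e. in } Q\}. \tag{1.3}$$

The setting is that of Casas and Tröltzsch [9], with Tikhonov parameter zero. Thus $\Omega\subset\mathbb R^N$, $N\ge1$, is a bounded Lipschitz domain, $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$, $\gamma\ge0$, and $a<b$ are real numbers. We assume $y_0,y_T\in L^\infty(\Omega)$ and $y_Q\in L^p(Q)$ with $N/2+1<p<\infty$. For $N=1$ we also take $p\ge2$, so that $J$ is finite; for $N\ge2$ this is automatic.

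The Carathéodory function $R$ is of class $C^2$ in $y$ and satisfies, for a.a. $(x,t)\in Q$,

$$R(\cdot,\cdot,0)\in L^p(Q),\qquad R_y\ge C_R\ \text{ for some } C_R\in\mathbb R, \tag{1.4}$$

$$\forall M>0\ \ \exists C_M:\quad |R_y|+|R_{yy}|\le C_M\ \text{ if } |y|\le M, \tag{1.5}$$

$$\forall M>0:\quad R_{yy}(x,t,\cdot)\text{ is uniformly continuous on }[-M,M],\text{ uniformly in }(x,t). \tag{1.6}$$

Condition (1.6) is the local form of the corresponding assumption in [9]. We usually omit the arguments $(x,t)$.

The main results of [9], which build on [5, 8], concern a stationary control $\bar u$ at which $J''(\bar u)$ is coercive with respect to the linearized state. Coercivity on a cone $C^\tau_{\bar u}$ gives a weak local minimum [9, Theorem 8, Corollary 3]. Coercivity on a second cone $E^\tau_{\bar u}$ gives a strong one [9, Theorem 9, Corollary 4]. Casas and Mateos [7] showed, for $N\le3$ and more general functionals, that a smaller cone already gives a strong minimum. Casas and Jork [6] recently treated an infinite time horizon.

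The proofs in [6, 7, 9] follow a common plan. The functional $J$ is expanded along the segment from $\bar u$ to $u$, which brings in $J''$ at an intermediate control. To compare this with $J''(\bar u)$, one needs perturbation estimates for states, adjoint states and linearized states; see [9, Lemmas 3–6]. Several cases are then treated, according to the cones that contain $u-\bar u$. In the hardest case, $u-\bar u$ is split into two parts and the mixed terms of $J''$ have to be absorbed.

We replace this plan by one observation. Let $\rho$ be the $L^2$-distance between the two states. If $u$ does not already satisfy the growth inequality, then two functions are bounded and of order $\rho^2$ in $L^1(Q)$: the Taylor remainder of $R$, and the part of $u-\bar u$ where the adjoint state is large. Removing both at once turns the true difference of the states into the linearized state of a critical direction, and changes its square by only $o(\rho^2)$ in $L^1$. Hence only the linearization at $\bar u$ occurs, there are no mixed terms, and a single direction is tested against the coercivity condition.

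The outcome is Theorem 2. It contains the four statements of [9] named above, apart from a misprint discussed in Remark 1. The statement is essentially that of [7, Theorem 3.1] for the functional (1.1), now for every $N$ and with any growth constant below the coercivity constant. The contribution of this note is the proof.

Its ingredients have earlier sources. Cutting off the control variation where the adjoint state is large is taken from [5, 9]. The pair of linear estimates in Lemma 2, with the duality proof, and the bound of a squared $L^2$-norm by the product of the $L^1$- and $L^\infty$-norms are used in [7]; compare also [9, (4.17)]. Expanding the Lagrangian in the state, as in Lemma 3, is classical and underlies the study of strong minima in [1, 2]. Khanh [10] recently used direct estimates of the Lagrangian for an unregularized infinite-horizon problem, with a cone of the type $E^\tau_{\bar u}$. What I have not found in earlier work is the joint removal of the two error terms, which lets one short argument cover all the cones.

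## 2 Well posedness of the state and adjoint equations

Let $W(0,T)$ be the space of all $y\in L^2(0,T;H_0^1(\Omega))$ with $\partial_ty\in L^2(0,T;H^{-1}(\Omega))$, and write $\|\cdot\|_\infty$ for the norm of $L^\infty(Q)$. Apart from the basic properties of $W(0,T)$, we quote only the following classical facts. For (a), see [11, Chapter III]. For (b), see [4] or [12, Chapter 5], together with the exponential substitution of [3].

**Theorem 1**

(a) *For $c\in L^\infty(Q)$, $f\in L^2(Q)$ and $g\in L^2(\Omega)$, the problem*

$$\partial_t\eta-\Delta\eta+c\,\eta=f\ \text{ in }Q,\qquad \eta=0\ \text{ on }\Sigma,\qquad \eta(0)=g$$

*has a unique solution in $W(0,T)$. If $f\in L^p(Q)$ and $g\in L^\infty(\Omega)$, then*

$$\|\eta\|_\infty\le C\big(\|f\|_{L^p(Q)}+\|g\|_{L^\infty(\Omega)}\big),$$

*where $C$ depends only on $\Omega$, $T$, $p$ and a bound for $\|c\|_\infty$.*

(b) *For every $u\in\mathcal U_{\rm ad}$, equation (1.2) has a unique solution $y_u\in W(0,T)\cap L^\infty(Q)$, and $\|y_u\|_\infty\le M$ with $M$ independent of $u$.*

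To handle both observations together, define a finite measure $\mu$ on $\Omega\times(0,T]$ by

$$\int h\,d\mu=\int_Qh\,dxdt+\gamma\int_\Omega h(x,T)\,dx .$$

In particular, $\|h\|_{L^2(\mu)}^2=\|h\|^2_{L^2(Q)}+\gamma\|h(T)\|_{L^2(\Omega)}^2$. With $y_d=y_Q$ in $Q$ and $y_d(T)=y_T$, we have $J(u)=\frac12\|y_u-y_d\|^2_{L^2(\mu)}$. Since $W(0,T)\subset C([0,T];L^2(\Omega))$, every bounded $\zeta\in W(0,T)$ satisfies $|\zeta|\le\|\zeta\|_\infty$ also at $t=T$, and hence $\mu$-a.e.

From now on, $\bar u\in\mathcal U_{\rm ad}$ is fixed and $\bar y=y_{\bar u}$. For $f\in L^2(Q)$, and for $h$ with $h|_Q\in L^2(Q)$ and $h(T)\in L^2(\Omega)$, define $\eta_f,\psi_h\in W(0,T)$ by

$$\begin{aligned}
\partial_t\eta_f-\Delta\eta_f+R_y(\bar y)\,\eta_f&=f, &\qquad \eta_f(0)&=0,\\
-\partial_t\psi_h-\Delta\psi_h+R_y(\bar y)\,\psi_h&=h, &\qquad \psi_h(T)&=\gamma h(T),
\end{aligned}$$

with zero boundary values. Theorem 1(a) applies to $\psi_h$ after reversing time. Testing each equation with the solution of the other and integrating by parts in time gives

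$$\int h\,\eta_f\,d\mu=\int_Q\psi_h\,f\,dxdt. \tag{2.1}$$

The *adjoint state* is $\bar\varphi=\psi_{\bar y-y_d}$. It is bounded by Theorem 1. Put $\bar m=1-\bar\varphi R_{yy}(\bar y)$ in $Q$ and $\bar m(T)=1$, and for $v\in L^2(Q)$ set

$$J'(\bar u)v=\int_Q\bar\varphi\,v\,dxdt,\qquad J''(\bar u)v^2=\int\bar m\,\eta_v^2\,d\mu. \tag{2.2}$$

These are the usual expressions for the derivatives of $J$, see [9, (2.5), (2.6)]. For us they are only notation.

## 3 First Order Conditions and Local Solutions

The control $\bar u$ is a *weak* local solution if it minimizes $J$ among the admissible controls near $\bar u$ in $L^2(Q)$. It is a *strong* local solution if it minimizes $J$ among those for which $\|y_u-\bar y\|_\infty$ is small. We call $\bar u$ *stationary* if it satisfies the first order condition

$$\int_Q\bar\varphi\,(u-\bar u)\,dxdt\ge0\qquad\forall u\in\mathcal U_{\rm ad}. \tag{3.1}$$

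**Lemma 1** *Let $u\in\mathcal U_{\rm ad}$.*

(i) *If $\bar u$ is stationary, then $\bar\varphi\,(u-\bar u)\ge0$ a.e. in $Q$.*

(ii) *$\|y_u-\bar y\|_\infty\le C\|u-\bar u\|_{L^2(Q)}^{2/p}$, with $C$ independent of $u$.*

*Proof* For (i), insert in (3.1) the control that equals $u$ where $\bar\varphi(u-\bar u)<0$ and equals $\bar u$ elsewhere.

For (ii), note that $y_u-\bar y$ solves the problem of Theorem 1(a) with $f=u-\bar u$, $g=0$ and $c=\int_0^1R_y(\bar y+\theta(y_u-\bar y))\,d\theta$. Here $|c|\le C_M$ and $\|f\|^p_{L^p(Q)}\le(b-a)^{p-2}\|f\|^2_{L^2(Q)}$. $\square$

## 4 Second Order Sufficient Conditions

Let $\mathcal T$ be the set of all $v\in L^2(Q)$ with $v\ge0$ a.e. where $\bar u=a$, and $v\le0$ a.e. where $\bar u=b$. For $\tau>0$, consider the cones

$$\begin{aligned}
C^\tau_{\bar u}&=\{v\in\mathcal T:\ v=0\text{ a.e. where }|\bar\varphi|\ge\tau\},\\
E^\tau_{\bar u}&=\{v\in\mathcal T:\ J'(\bar u)v\le\tau(\|\eta_v\|_{L^2(Q)}+\gamma\|\eta_v(T)\|_{L^2(\Omega)})\},\\
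G^\tau_{\bar u}&=\{v\in\mathcal T:\ J'(\bar u)v\le\tau\|\eta_v\|_{L^1(\mu)}\}.
\end{aligned}$$

The first two are those of [9], and the third was introduced in [7].

**Theorem 2** *Under the assumptions of Section 1, let $\bar u\in\mathcal U_{\rm ad}$ be stationary. Suppose that, for some $\tau>0$ and $\sigma>0$,*

$$J''(\bar u)v^2\ge\sigma\|\eta_v\|^2_{L^2(\mu)}\qquad\forall v\in C^\tau_{\bar u}\cap G^\tau_{\bar u}. \tag{4.1}$$

*Then for every $\delta\in(0,\sigma)$ there is $\varepsilon>0$ such that*

$$J(\bar u)+\frac\delta2\max\Big\{\|y_u-\bar y\|^2_{L^2(\mu)},\ \|\eta_{u-\bar u}\|^2_{L^2(\mu)}\Big\}\le J(u) \tag{4.2}$$

*for all $u\in\mathcal U_{\rm ad}$ with $\|y_u-\bar y\|_\infty<\varepsilon$.*

Two short lemmas prepare the proof. Throughout, $C$ denotes constants that may depend on the data and on $\bar u$, $\tau$, $\sigma$, but not on $u$ or $f$.

**Lemma 2** *Every $f\in L^\infty(Q)$ satisfies*

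$$\|\eta_f\|_{L^1(\mu)}\le C\|f\|_{L^1(Q)},\qquad \|\eta_f\|_\infty\le C\|f\|_\infty^{1-1/p}\|f\|_{L^1(Q)}^{1/p}.$$

*Proof* Take $h=\operatorname{sign}\eta_f$ in (2.1). Theorem 1(a) gives $\|\psi_h\|_\infty\le C$, and the first estimate follows. The second is Theorem 1(a) combined with $\|f\|^p_{L^p(Q)}\le\|f\|_\infty^{p-1}\|f\|_{L^1(Q)}$. $\square$

**Lemma 3** *For $u\in\mathcal U_{\rm ad}$, put $v=u-\bar u$ and $z=y_u-\bar y$. There are functions $r$ and $m_u$ such that*

$$z=\eta_{v-r},\qquad J(u)-J(\bar u)=\int_Q\bar\varphi\,v\,dxdt+\frac12\int m_u\,z^2\,d\mu, \tag{4.3}$$

$$|r|\le Cz^2,\qquad |m_u|\le C,\qquad |m_u-\bar m|\le\omega(\|z\|_\infty). \tag{4.4}$$

*Here $\omega$ is independent of $u$, and $\omega(s)\to0$ as $s\to0$.*

*Proof* By Taylor's formula, $R(y_u)-R(\bar y)=R_y(\bar y)z+r$, where

$$r=kz^2,\qquad k=\int_0^1(1-\theta)\,R_{yy}(\bar y+\theta z)\,d\theta .$$

Subtracting the two state equations therefore gives $z=\eta_{v-r}$. Expanding the square in $J$ and using (2.1), we obtain

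$$J(u)-J(\bar u)=\int(\bar y-y_d)\,z\,d\mu+\frac12\int z^2d\mu=\int_Q\bar\varphi\,(v-r)\,dxdt+\frac12\int z^2d\mu .$$

This is (4.3) with $m_u=1-2\bar\varphi k$ in $Q$ and $m_u(T)=1$. Since $|\bar y+\theta z|\le M$ and $\bar\varphi$ is bounded, (4.4) follows from (1.5) and (1.6). $\square$

*Proof of Theorem 2.* Let $u\in\mathcal U_{\rm ad}$, $u\ne\bar u$, and keep the notation of Lemma 3. Put $s=\|z\|_\infty\in(0,2M]$ and $\rho=\|z\|_{L^2(\mu)}$, so that

$$\rho^2\le s\,\|z\|_{L^1(\mu)}\le Cs^2. \tag{4.5}$$

We show that, for all sufficiently small $s$,

$$J(u)-J(\bar u)\ge\tfrac12\big(\sigma-Cs^{2/p}-\omega(s)\big)\rho^2. \tag{4.6}$$

We may assume $J(u)-J(\bar u)\le\sigma\rho^2/2$, since otherwise (4.6) is clear. Lemma 1(i), (4.3) and (4.4) then give

$$\int_Q|\bar\varphi\,v|\,dxdt=\int_Q\bar\varphi\,v\,dxdt\le C\rho^2. \tag{4.7}$$

Let $w=v$ where $|\bar\varphi|<\tau$, and $w=0$ elsewhere. Then $w\in C^\tau_{\bar u}$ and

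$$z-\eta_w=\eta_f\qquad\text{with}\qquad f=v-w-r .$$

The function $f$ collects both error terms. Since $|v-w|\le\min\{b-a,\,|\bar\varphi v|/\tau\}$ and $|r|\le Cz^2$, we have $\|f\|_\infty\le C$ and, by (4.7), $\|f\|_{L^1(Q)}\le C\rho^2$. Lemma 2 and (4.5) yield

$$\|z-\eta_w\|_{L^1(\mu)}\le C\rho^2,\qquad \|z-\eta_w\|_\infty\le Cs^{2/p}. \tag{4.8}$$

As $s\le Cs^{2/p}$, it follows that

$$\|z^2-\eta_w^2\|_{L^1(\mu)}\le\|z+\eta_w\|_\infty\,\|z-\eta_w\|_{L^1(\mu)}\le Cs^{2/p}\rho^2. \tag{4.9}$$

Moreover, (4.7), (4.5) and (4.8) show that

$$J'(\bar u)w\le C\rho^2,\qquad \|\eta_w\|_{L^1(\mu)}\ge\Big(\frac1s-C\Big)\rho^2 .$$

Hence $w\in G^\tau_{\bar u}$ as soon as $s$ is below a threshold independent of $u$. Condition (4.1) then says that $\int(\bar m-\sigma)\eta_w^2\,d\mu\ge0$. Dropping the nonnegative term $\int_Q\bar\varphi v\,dxdt$ in (4.3), we find

$$\begin{aligned}
2\big(J(u)-J(\bar u)\big)-\sigma\rho^2&\ge\int(m_u-\sigma)\,z^2\,d\mu\\
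&\ge\int(\bar m-\sigma)(z^2-\eta_w^2)\,d\mu+\int(m_u-\bar m)\,z^2\,d\mu\\
&\ge-\big(Cs^{2/p}+\omega(s)\big)\rho^2 ,
\end{aligned}$$

by (4.9) and (4.4). This proves (4.6).

Finally, for every admissible $u$ we have $z-\eta_v=\eta_{-r}$, with $\|r\|_\infty\le C$ and $\|r\|_{L^1(Q)}\le C\rho^2$. So (4.8) and (4.9) also hold with $v$ in place of $w$, and therefore

$$\|\eta_v\|^2_{L^2(\mu)}\le(1+Cs^{2/p})\,\rho^2 .$$

Together with (4.6), this gives (4.2) for small $s$. $\square$

The results of [9] now follow from inclusions between the cones.

**Corollary 1 (Weak local solutions; [9, Theorem 8, Corollary 3])** *Let $\bar u$ be stationary, and suppose that for some $\tau,\sigma>0$ the inequality in (4.1) holds for all $v\in C^\tau_{\bar u}$. Then for every $\delta\in(0,\sigma)$ there is $\varepsilon>0$ such that (4.2) holds for all $u\in\mathcal U_{\rm ad}$ with $\|u-\bar u\|_{L^2(Q)}<\varepsilon$.*

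*Proof* Theorem 2 applies because $C^\tau_{\bar u}\cap G^\tau_{\bar u}\subset C^\tau_{\bar u}$. Now use Lemma 1(ii). $\square$

The choice $\delta=\sigma/8$ gives the constant $\sigma/16$ stated in [9, Theorem 8].

**Corollary 2 (Strong local solutions; [9, Theorem 9, Corollary 4])** *Let $\bar u$ be stationary, and suppose that for some $\tau,\sigma>0$ the inequality in (4.1) holds for all $v\in E^\tau_{\bar u}$. Then for every $\delta\in(0,\sigma)$ there is $\varepsilon>0$ such that (4.2) holds for all $u\in\mathcal U_{\rm ad}$ with $\|y_u-\bar y\|_\infty<\varepsilon$.*

*Proof* By the Cauchy–Schwarz inequality, $G^{\tau'}_{\bar u}\subset E^\tau_{\bar u}$ for $\tau'=\tau/\max\{|Q|,|\Omega|\}^{1/2}$. Apply Theorem 2 with $\tau'$. $\square$

*Remark 1* In [9, (4.38)], the term $\|y_u(T)-\bar y(T)\|^2_{L^2(\Omega)}$ is printed without the factor $\gamma$. For $\gamma>0$, that form follows from Corollary 2 after replacing $\delta$ by $\delta\min\{1,\gamma\}$.

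For $\gamma=0$ the omission is a misprint, since the inequality can then fail. Take $R=0$, $y_0=0$, $y_Q=0$, $[a,b]=[-1,1]$ and $\bar u=0$. The hypotheses of Corollary 2 hold with $\sigma=1$. Let $\phi$ be the first Dirichlet eigenfunction of $-\Delta$, with eigenvalue $\lambda$, scaled so that $\|\phi\|_{L^\infty(\Omega)}=1/(1+\lambda T)$. For $0<h<T$, the function $y=\phi(x)\max\{t-T+h,0\}$ is the state of an admissible control, and $\|y\|_\infty\le h$. Its cost is of order $h^3$, whereas $\|y(T)\|^2_{L^2(\Omega)}$ is of order $h^2$.

## References

1. T. Bayen, J. F. Bonnans, and F. J. Silva, *Characterization of local quadratic growth for strong minima in the optimal control of semi-linear elliptic equations*, Trans. Amer. Math. Soc., 366 (2014), pp. 2063–2087.
2. T. Bayen and F. J. Silva, *Second order analysis for strong solutions in the optimal control of parabolic equations*, SIAM J. Control Optim., 54 (2016), pp. 819–844.
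3. R. Buchholz, H. Engel, E. Kammann, and F. Tröltzsch, *On the optimal control of the Schlögl model*, Comput. Optim. Appl., 56 (2013), pp. 153–185.
4. E. Casas, *Pontryagin's principle for state-constrained boundary control problems of semilinear parabolic equations*, SIAM J. Control Optim., 35 (1997), pp. 1297–1327.
5. E. Casas, *Second order analysis for bang-bang control problems of PDEs*, SIAM J. Control Optim., 50 (2012), pp. 2355–2372.
6. E. Casas and N. Jork, *Second-order conditions for infinite-horizon semilinear parabolic control problems without Tikhonov regularization*, arXiv:2603.18745 (2026).
7. E. Casas and M. Mateos, *Critical cones for sufficient second order conditions in PDE constrained optimization*, SIAM J. Optim., 30 (2020), pp. 585–603. Numbering as in arXiv:1905.05422.
8. E. Casas, C. Ryll, and F. Tröltzsch, *Second order and stability analysis for optimal sparse control of the FitzHugh–Nagumo equation*, SIAM J. Control Optim., 53 (2015), pp. 2168–2202.
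9. E. Casas and F. Tröltzsch, *Second order optimality conditions for weak and strong local solutions of parabolic optimal control problems*, Vietnam J. Math., 44 (2016), pp. 181–202. Numbering as in the preprint version.
10. H. Khanh, *Regularity of Lagrange multipliers and second-order optimality conditions for infinite-horizon parabolic optimal control problems with mixed pointwise constraints*, arXiv:2612.34185 (2026).
11. O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*, American Mathematical Society, Providence, 1968.
12. F. Tröltzsch, *Optimal Control of Partial Differential Equations: Theory, Methods and Applications*, American Mathematical Society, Providence, 2010.
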